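# The Cost of Compressing Separately Fitted Outcome Models in Multiply Robust Imputation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multiply robust imputation fits several working models separately and then replaces the covariates by a few fitted scores. We determine the worst-case cost of this reduction for estimating a mean. We consider a fixed number $K\ge2$ of homoscedastic linear outcome models, one of them correct, on disjoint and jointly well-conditioned blocks of $D$ sub-Gaussian covariates. A procedure may use the respondents' data freely, but all of its components, including its propensity score models, see each block of a nonrespondent only through $t\le D$ separately fitted linear scores. For $D$ up to a small multiple of the sample size $n$, the minimax error of such procedures is of order $n^{-1/2}\min\{D^{1/4},(D/t)^{1/2}\}$. Intervals of smaller order have worst-case coverage at most $1/K+o(1)$. In contrast, the correct model alone and a single joint fit both attain the rate $n^{-1/2}$.

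**Key words and phrases:** Dimension reduction, minimax lower bound, missing data, multiple imputation, multiple robustness.

## 1. Introduction

When a study variable is missing at random, imputation can remove the nonresponse bias, provided that the imputer has a suitable model. Doubly robust procedures need only one of two models to be correct, an outcome regression model or a propensity score model; see Robins, Rotnitzky and Zhao (1994) and, for nearest-neighbor multiple imputation, Long, Hsu and Li (2012). Multiply robust procedures allow a list of models of each kind; see Han and Wang (2013), Chan and Yam (2014), Chen and Haziza (2017), and Yang and Zhang (2023).

In their basic forms, these procedures fit each model on its own, and then calibrate or match on the fitted values. Chen and Haziza (2019), following Duan and Yin (2017), go further and compress the fitted values into two scores. They refit the models on $L$ bootstrap samples and select donors by matching on the scores. Their root-$n$ limit theorem concerns a fixed distribution and a fixed number of covariates. In their simulations, which use four covariates and $L=5$, additional models cost almost nothing.

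We ask whether a better compression, distance, donor rule or variance formula could make this root-$n$ guarantee uniform, with a constant that does not depend on the size of the models. It could not. Suppose that one of $K\ge2$ linear outcome models with $D$ covariates each is correct, and that the nonrespondents' covariates are used only through $t$ separately fitted linear scores per model. Under the conditions of Appendix A, for fixed $K$ and $D$ at most a small multiple of $n$, the best possible worst-case error is of order

$$
r(n,D,t)=n^{-1/2}\min\left\{D^{1/4},\ (D/t)^{1/2}\right\},\qquad 1\le t\le D. \tag{1.1}
$$

With one model, one score gives the rate $n^{-1/2}$. With two models, the first $D^{1/2}$ scores do no better in order than the first one, and the root-$n$ rate requires a number of scores proportional to $D$. When $D$ is proportional to $n$ and $t$ is fixed, the second model slows the rate from $n^{-1/2}$ to $n^{-1/4}$. The lower bound applies to the procedure of Chen and Haziza (2019) with $t=L+1$, provided that its propensity score models omit the covariates of at least one outcome model.

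The loss does not come from model uncertainty alone. Cai and Low (2004) showed in Gaussian models that the minimax rate for a linear functional over a fixed finite union of convex sets is still given by the modulus of continuity, and in our problem a joint fit is root-$n$ consistent. Nonuniform behavior after model selection is well known (Leeb and Pötscher (2005)), but our bound covers every way of combining the scores. Optimal aggregation of linear estimators has been studied under prediction loss (Bellec (2018); Peng (2026)). We know of no earlier lower bound for estimating a mean from separately fitted scores.

Several ingredients are borrowed. The quantity $n^{-1/2}D^{1/4}$ is the classical detection radius in $D$ dimensions, and hiding a signal in a random direction is the standard way to derive it; see Baraud (2002) and Ingster and Suslina (2003). Szabó, Vuursteen and van Zanten (2023) found a similar elbow, with a different rate, in distributed testing with a limited number of bits. Our upper bound uses the random-projection idea of Alon, Matias and Szegedy (1999).

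Section 2 defines the class of procedures. Section 3 describes estimators that attain (1.1), and Section 4 states the lower and upper bounds. Section 5 illustrates the least favorable construction. The conditions and proofs are in the Appendix.

## 2. Basic Setup

The parameter of interest is $\mu_0=E(Y)$. We observe independent and identically distributed vectors $(W_i,X_i,R_i,R_iY_i)$, $i=1,\dots,n$, where $R_i$ is the response indicator. Write $s_r$ for the respondents and $s_m$ for the nonrespondents. The vector $X_i$ consists of $K$ blocks $X_i^1,\dots,X_i^K\in\mathbb R^D$, and $W_i$ collects any further covariates. The $k$th outcome regression model is

$$
E(Y\mid W,X)=\beta_0+\beta^\top X^k. \tag{2.1}
$$

Let $\mathcal P_k$ be the set of distributions that satisfy (2.1) and Conditions (C1)–(C3) of Appendix A, and let $\mathcal P=\bigcup_k\mathcal P_k$. The conditions require missingness at random, response probabilities of at least $1/4$, well-conditioned sub-Gaussian covariates, bounded coefficients, and homoscedastic errors with a bounded fourth moment. They impose no model on the propensity score. A multiply robust procedure that lists the models (2.1) is meant to work throughout $\mathcal P$, whatever its propensity score models are.

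Let $\xi$ consist of $(W_i,R_i)_{i\le n}$ and a random seed independent of the data.

**Definition 1.** A *$t$-score procedure* has two stages.

1. For each $k$, it computes a $D\times t$ matrix $V_k$ as a measurable function of $\xi$ and $\{(X_i^k,Y_i):i\in s_r\}$.
2. It returns a measurable function of $\xi$, the full respondent data $\{(X_i,Y_i):i\in s_r\}$, and the scores $\{V_k^\top X_i^k:i\in s_m,\ k\le K\}$.

The first stage may use any fitting method, as long as each model is fitted from its own covariates. The second stage may involve model averaging, calibration, matching, random imputation and variance estimation.

Suppose first that the propensity score models use only $W$. Then calibration or matching on the fitted values of the working models is a $1$-score procedure. The method of Chen and Haziza (2019) is an $(L+1)$-score procedure, for every neighborhood size and distance weight. Indeed, put the bootstrap multiplicities in the seed, and let the columns of $V_k$ be the slope vectors fitted on the original sample and on the $L$ bootstrap samples. The compression weights, standardized scores, donors and Rubin's variance estimator can then all be computed in the second stage. If the propensity score models also use $s$ prespecified covariates from each block, the same statements hold with $t$ increased by $s$.

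## 3. Proposed Method

Let $U_i=(1,X_i^\top)^\top\in\mathbb R^q$, where $q=KD+1$. Let $w_i\in[0,4]$ be weights computed from $(W_i,R_i)_{i\le n}$. For $\vartheta\in\mathbb R^q$, define

$$
\widehat\mu(\vartheta)=\frac1n\sum_{i=1}^n\left\{U_i^\top\vartheta+R_iw_i\,(Y_i-U_i^\top\vartheta)\right\}. \tag{3.1}
$$

The choice $w_i=1$ gives regression imputation. The choice $w_i=1/\max(\widehat p_i,1/4)$, with $\widehat p_i$ a fitted propensity score, gives an augmented inverse probability weighted estimator. We proceed as follows.

**(Step 1).** Fit each model (2.1) to the respondents by least squares. Pad its coefficients with zeros to obtain $\widehat\theta^k\in\mathbb R^q$, and set $\widehat\mu_k=\widehat\mu(\widehat\theta^k)$.

**(Step 2).** Let $\widehat k$ minimize the residual sum of squares, and set $\widehat\mu_{SEL}=\widehat\mu_{\widehat k}$.

**(Step 3).** Let $S_j$ be the centered cross-product matrix of $\{X_i^j:i\in s_r\}$. Draw independent vectors $e_{jl}\sim N(0,S_j^{-1})$, for $j\le K$ and $l\le L$. Up to scale, these are the slope perturbations used in normal-theory multiple imputation.

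**(Step 4).** Let $\widehat\theta$ be the least squares coefficient of $Y_i$ on $U_i$ among the respondents. Split $\delta=\widehat\theta-\widehat\theta^{\widehat k}$ into its intercept $\delta_0$ and blocks $\delta_1,\dots,\delta_K$. Let $\widetilde\delta$ have intercept $\delta_0$ and blocks

$$
\widetilde\delta_j=\frac1L\sum_{l=1}^L e_{jl}\,e_{jl}^\top S_j\delta_j, \tag{3.2}
$$

and set $\widehat\mu_{DRAW}=\widehat\mu(\widehat\theta^{\widehat k}+\widetilde\delta)$.

For comparison, let $\widehat\mu_{JOINT}=\widehat\mu(\widehat\theta)$. All of these estimators are set to zero outside the event

$$
\mathcal E=\Big\{\text{all eigenvalues of }\textstyle\sum_{i\in s_r}U_iU_i^\top\text{ lie in }[\,n/(8B),\,2Bn\,]\Big\}, \tag{3.3}
$$

where $B$ is the constant in Appendix A.

The estimator $\widehat\mu_{SEL}$ is a $1$-score procedure. The estimator $\widehat\mu_{DRAW}$ is an $(L+1)$-score procedure, because the $j$th block of its coefficient vector lies in the span of the slope of model $j$ and $e_{j1},\dots,e_{jL}$.

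**Remark 1.** These estimators retain protection from a correct propensity score model. Fix $D$ and $L$, and assume (C1), (C2) and $E(Y^2)<\infty$, but no outcome model. Suppose that $n^{-1}\sum_i\{w_i-1/p(W_i,X_i)\}^2\to^p0$, where $p$ is the true propensity score. We have $\widehat\mu(\vartheta)=\widehat\mu(0)+d^\top\vartheta$, with $d=n^{-1}\sum_i(1-R_iw_i)U_i$. The law of large numbers and the Cauchy–Schwarz inequality give $\widehat\mu(0)\to^p\mu_0$, $d\to^p0$ and $\Pr(\mathcal E)\to1$. All the coefficient vectors above are $O_p(1)$, so all the estimators are consistent.

## 4. Minimax Properties

Our main result is a finite-sample lower bound. We write $r=r(n,D,t)$ for the rate (1.1), and $|I|$ for the length of an interval $I$.

**Theorem 1.** *Let $K\ge2$ and $0<\gamma<1$. There is a constant $c>0$, depending only on $K$ and $\gamma$, such that the following hold for all $1\le t\le D\le n$.*

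*(a) Every interval $I$ returned by a $t$-score procedure satisfies*

$$
\inf_{P\in\mathcal P}P\left(\mu_0\in I,\ |I|\le cr\right)\le\frac1K+\gamma. \tag{4.1}
$$

*(b) If the second stage is also given $X_i^2,\dots,X_i^K$ in full for all $i\in s_m$, then (4.1) holds with $1/2$ in place of $1/K$.*

*In both cases, every point estimator $\widehat\mu$ returned by such a procedure satisfies $\sup_{P\in\mathcal P}E(\widehat\mu-\mu_0)^2\ge c'r^2$, where $c'>0$ depends only on $K$.*

The proof is given in Appendix B. Part (b) shows that compressing a single model is enough to cause the loss. In that part, the propensity score models may use every covariate outside $X^1$.

The next result shows that the bound is attained.

**Theorem 2.** *There are constants $c_0,C>0$, depending only on $K$ and $B$, such that, if $KD+1\le c_0n$ and $L\ge1$, then*

$$
\sup_{P\in\mathcal P}E(\widehat\mu_{SEL}-\mu_0)^2\le\frac{CD^{1/2}}n,\qquad
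\sup_{P\in\mathcal P}E(\widehat\mu_{DRAW}-\mu_0)^2\le\frac Cn\Big(1+\frac DL\Big), \tag{4.2}
$$

*and*

$$
\sup_{P\in\mathcal P_k}E(\widehat\mu_k-\mu_0)^2\le\frac Cn,\qquad
\sup_{P\in\mathcal P}E(\widehat\mu_{JOINT}-\mu_0)^2\le\frac Cn. \tag{4.3}
$$

The proof is given in Appendix C. Using $\widehat\mu_{SEL}$ when $t\le D^{1/2}$, and $\widehat\mu_{DRAW}$ with $L=t-1$ otherwise, we obtain the minimax rate.

**Corollary 1.** *Let $K\ge2$, $1\le t\le D$ and $KD+1\le c_0n$. Then, up to constants that depend only on $K$ and $B$,*

$$
\inf_{t\text{-score procedures}}\ \sup_{P\in\mathcal P}E(\widehat\mu-\mu_0)^2\ \asymp\ \frac1n\min\Big(D^{1/2},\frac Dt\Big).
$$

**Remark 2.** The constant $1/K$ in (4.1) cannot be lowered. Choose $k$ uniformly at random and report $\widehat\mu_k\pm\{C/(\alpha n)\}^{1/2}$. By (4.3), this interval has coverage at least $(1-\alpha)/K$ on $\mathcal P$, and its length is $o(r)$ when $D/t\to\infty$. In that regime, among $t$-score intervals of length $O(n^{-1/2})$, no method of combining the models has better limiting worst-case coverage than can be approached by guessing one of them.

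**Remark 3.** Consider the procedure of Chen and Haziza (2019) with the outcome models (2.1), and with propensity score models that do not use $X^1$. If $L+1\le D^{1/2}$ and $D\le n$, its worst-case root mean square error is at least a constant multiple of $n^{-1/2}D^{1/4}$. This holds for all choices of its tuning parameters, and for any other rule for combining the fitted values. The least favorable distributions depend on $n$, so the result does not contradict a limit theorem at a fixed distribution.

**Remark 4.** The restrictions in Definition 1 matter. The estimator $\widehat\mu_{JOINT}$ also uses one linear score per block, but its scores are fitted jointly, and it avoids the loss. Thus, when the sample size allows it, adding the merged outcome model to the list removes the obstruction. Theorem 1 does not cover fitted values that are not functions of a few linear scores, such as those of regression trees. It also gives no penalty when every block is used in full by some propensity score model, and we do not determine the rate of fitted-value procedures in that case.

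## 5. An Example

We describe the construction behind Theorem 1(b) for $K=2$. Half of the population responds. Among the respondents, $X^1$ and $X^2$ are jointly normal, each is $N(0,I_D)$, and their cross-covariance is $I_D/2$. Among the nonrespondents, $X^1$ has mean $u/12$, where $u$ is an unknown unit vector, and $X^2$ has mean zero. Lemma 1 below achieves this with all response probabilities between $2/5$ and $2/3$. The errors have variance one. Table 1 compares two scenarios, with signal strength $\eta>0$.

**Table 1.** Exact population quantities in the two scenarios.

| | Scenario 1 | Scenario 2 |
|---|---|---|
| True regression function | $\eta\,u^\top X^1$ | $2\eta\,u^\top X^2$ |
| Mean after imputing with model 1 | $\eta/24$ | $\eta/24$ |
| Mean after imputing with model 2 | $0$ | $0$ |
| True mean $\mu_0$ | $\eta/24$ | $0$ |
| Respondent residual variance, model 1 | $1$ | $1+3\eta^2$ |
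| Respondent residual variance, model 2 | $1+3\eta^2/4$ | $1$ |

The two models give the same pair of answers in both scenarios, so the imputer must find out which model is correct. Informally, there are two ways to do so. The residual sums of squares differ by an amount of order $n\eta^2$, against noise of order $D^{1/2}$. Alternatively, the nonrespondents' scores reveal $t$ of the $D$ coordinates of $u$, and a test in that direction has noncentrality of order $n\eta^2t/D$. Both ways fail when $\eta$ is a small multiple of (1.1). Appendix B proves that every other way fails too.

## Appendix

### A: Regularity conditions

Fix a constant $B\ge20K$, and let $U=(1,X^\top)^\top$. The class $\mathcal P_k$ is defined by the following conditions.

**(C1).** $\Pr(R=1\mid W,X,Y)=p(W,X)\ge1/4$.

**(C2).** For every unit vector $v\in\mathbb R^q$, $E\{(v^\top U)^2\}\ge1/B$ and $E\exp\{(v^\top U)^2/B\}\le2$.

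**(C3).** $Y=\theta^\top U+\epsilon$, where $\|\theta\|\le1$ and $\theta$ vanishes outside the intercept and block $k$. Moreover, $E(\epsilon\mid W,X)=0$, $E(\epsilon^2\mid W,X)=\sigma^2$ is constant, and $E(\epsilon^4\mid W,X)\le B$.

By Jensen's inequality, these conditions imply $E\{(v^\top U)^2\}\le B$, $\mu_0^2\le B$ and $\sigma^4\le B$. The lower bound uses only distributions in which $W$ is independent of everything else, the errors are standard normal, and the respondents' covariates have a known normal distribution.

### B: Proof of Theorem 1

The first lemma provides a shift of a normal distribution that has a bounded density ratio and is closed under linear maps. Let $\phi_S$ be the $N(0,S)$ density.

**Lemma 1.** *Let $S$ be positive definite and $a^\top S^{-1}a\le2$. Define*

$$
h(x)=\tfrac16\exp(a^\top S^{-1}a/2)\,\sin(a^\top S^{-1}x).
$$

*Then $|h|\le1/2$, and $\phi_S(1+h)$ is the density of a distribution $F(S,a)$ with mean $a/6$. If $X\sim F(S,a)$ and $A$ has full row rank, then $AX\sim F(ASA^\top,Aa)$.*

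*Proof.* The function $h$ is odd and $|h|\le e/6$, so $\phi_S(1+h)$ is a density. Writing the sine in terms of exponentials shows that its characteristic function is

$$
z\mapsto\exp(-z^\top Sz/2)\left\{1+\tfrac{\mathrm i}6\sinh(z^\top a)\right\}.
$$

Differentiation at zero gives the mean. Replacing $z$ by $A^\top z$ gives the last claim, where $F(ASA^\top,Aa)$ is well defined because $A^\top(ASA^\top)^{-1}A\preceq S^{-1}$. ∎

Set $D_0=256K^6/\gamma$. Until the last step, we assume $D\ge D_0$.

**The hypotheses.** We treat both parts together. For part (a), let $K'=K$ and $(y_1,\dots,y_K)=(1,2,\dots,K)$. For part (b), let $K'=2$ and $(y_1,\dots,y_K)=(1,0,\dots,0)$. In both cases, $y_1,\dots,y_{K'}$ are distinct integers.

Let $\Gamma$ be the $K\times K$ matrix with diagonal entries $1$ and off-diagonal entries $1/2$, and let $\Sigma=\Gamma\otimes I_D$. The eigenvalues of $\Sigma$ lie in $[1/2,K]$. Put

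$$
c_1=\frac{\gamma}{8K^2},\qquad \eta=c_1r,\qquad c_{kj}=\frac{\eta y_j}{\Gamma_{kj}},\qquad\tau_k^2=\sum_{j=1}^Kc_{kj}^2 .
$$

Then $\sum_jc_{kj}\le2K^2\eta$ and $\tau_k^2\le4K^3\eta^2$. For $u=(u_1,\dots,u_K)\in(\mathbb R^D)^K$, define

$$
b_k=\sum_{j=1}^Kc_{kj}u_j,\qquad a_j=(2K)^{-1/2}u_j\,1(y_j\ne0),\qquad a=(a_1^\top,\dots,a_K^\top)^\top.
$$

Let $\mathcal U$ be the set of $u$ such that $|u_j^\top u_l-1(j=l)|\le1/(8K^2)$ for all $j,l$. On $\mathcal U$, we have $\|a\|\le1$, so $a^\top\Sigma^{-1}a\le2$. We also have $\|b_k\|\le3K^2\eta\le1$, because $r\le1$.

For $u\in\mathcal U$ and $k\le K'$, define $P_{k,u}$ by

$$
\Pr(R=1)=\tfrac12,\quad X\mid R=1\sim N(0,\Sigma),\quad X\mid R=0\sim F(\Sigma,a),\quad Y=b_k^\top X^k+\epsilon.
$$

Here $\epsilon\sim N(0,1)$ is independent of $(X,R)$, and $W$ has a fixed distribution and is independent of $(X,R,\epsilon)$.

We check that $P_{k,u}\in\mathcal P_k$. The propensity score is $1/\{2+h(X)\}\in[2/5,2/3]$, which gives (C1). The marginal density of $X$ lies between $\frac34\phi_\Sigma$ and $\frac54\phi_\Sigma$. Hence, for a unit vector $v$, we have $E\{(v^\top U)^2\}\ge3/8$ and

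$$
E\exp\{(v^\top U)^2/B\}\le\tfrac54\,e^{2/B}(1-4K/B)^{-1/2}\le2.
$$

This gives (C2), and (C3) is immediate.

By Lemma 1, $\mu_0=a_k^\top b_k/12$ under $P_{k,u}$. On $\mathcal U$, $|u_k^\top b_k-\eta y_k|\le\eta/4$, and $\mu_0=0$ if $y_k=0$. Therefore, with $\omega=\eta/\{12(2K)^{1/2}\}$,

$$
\mu_0\in T_k:=\left[\omega(y_k-\tfrac14),\ \omega(y_k+\tfrac14)\right]\quad\text{under }P_{k,u}. \tag{B.1}
$$

An interval of length at most $\omega/3$ meets at most one of $T_1,\dots,T_{K'}$.

Finally, let $u_1,\dots,u_K$ be independent $N(0,I_D/D)$ vectors. Since $\mathrm{var}(u_j^\top u_l)\le2/D$, Chebyshev's inequality gives

$$
\Pr(u\notin\mathcal U)\le128K^6/D\le\gamma/2. \tag{B.2}
$$

**A more informative experiment.** Fix a procedure. We may assume that each $V_j$ has orthonormal columns. Otherwise, orthonormalize its columns and complete them to $t$ columns; the second stage can recover the original scores.

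Let $N\le n$ be the number of respondents. Let $\mathbf X_j$ be their $N\times D$ matrix for block $j$, let $\mathbf X=(\mathbf X_1,\dots,\mathbf X_K)$, and let $\mathbf Y$ be their outcome vector. The distribution of $(\xi,\mathbf X)$ is the same under all $P_{k,u}$, and we keep it in every law defined below.

Let $M_k$ be the law of $(\xi,\mathbf X,\mathbf Y,u)$ in which $u$ has the untruncated normal distribution above, independently of $(\xi,\mathbf X)$, and $\mathbf Y\sim N(\mathbf X_kb_k,I_N)$ given $(\xi,\mathbf X,u)$. Define

$$
O=\left(\xi,\ \mathbf X,\ \mathbf Y,\ V_1^\top u_1,\dots,V_K^\top u_K\right).
$$

The second stage sees a nonrespondent's $X_i$ through $AX_i$, where $A=\mathrm{diag}(V_1^\top,\dots,V_K^\top)$ in part (a) and $A=\mathrm{diag}(V_1^\top,I_D,\dots,I_D)$ in part (b). Under $P_{k,u}$, given $(\xi,\mathbf X,\mathbf Y)$, these vectors are independent with distribution $F(A\Sigma A^\top,Aa)$, by Lemma 1. In both parts, $A$ and $Aa$ are functions of $O$.

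Given $O$, we can therefore simulate the nonrespondents' scores from $F(A\Sigma A^\top,Aa)$, using $N(0,A\Sigma A^\top)$ when the former is undefined, and then run the second stage. This produces an interval $\widetilde I$ by a randomized rule that does not depend on $k$. Under $M_k$, conditionally on any $u\in\mathcal U$, the interval $\widetilde I$ has the distribution that $I$ has under $P_{k,u}$.

**The hypotheses are close to a common law.** Define $M_0$ as follows. Given $(\xi,\mathbf X)$, let $\mathbf Y\sim N(0,I_N)$. Given $(\xi,\mathbf X,\mathbf Y)$, let the $u_j$ be independent, with

$$
u_j\sim N\left(\eta y_j\,\mathbf X_j^\top\mathbf Y/D,\ I_D/D\right).
$$

**Lemma 2.** *For each $k\le K'$, the total variation distance between the distributions of $O$ under $M_k$ and under $M_0$ is at most*

$$
\frac{n\tau_k^2}{D^{1/2}}+\Big(\frac{n\tau_k^2\,t}{4D}\Big)^{1/2}.
$$

*Proof.* Let $Z=\mathbf X_k^\top\mathbf Y$. Define an intermediate law $M_k'$ in the same way as $M_0$, except that $u_j$ has conditional mean $c_{kj}Z/D$.

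We first compare $M_k$ with $M_k'$. Take as reference the law in which, given $(\xi,\mathbf X)$, the vectors $\mathbf Y\sim N(0,I_N)$ and $u_j\sim N(0,I_D/D)$ are all independent. The densities of $M_k$ and $M_k'$ with respect to it are

$$
\exp\left\{b_k^\top Z-\tfrac12\|\mathbf X_kb_k\|^2\right\}\qquad\text{and}\qquad\exp\left\{b_k^\top Z-\tfrac{\tau_k^2}{2D}\|Z\|^2\right\},
$$

respectively. The term $b_k^\top Z$ cancels in their ratio. Under $M_k$, given $\xi$, the matrix $\mathbf X_k$ has independent standard normal entries, and $b_k\sim N(0,\tau_k^2I_D/D)$ is independent of it. Using $E\{(\mathbf X_k^\top\mathbf X_k)^2\mid\xi\}=N(N+D+1)I_D$, we obtain

$$
E(\|\mathbf X_kb_k\|^2\mid\xi)=N\tau_k^2,\qquad E(\|Z\|^2\mid\xi)=ND+\tau_k^2N(N+D+1).
$$

Since $D\le n$, the Kullback–Leibler divergence satisfies

$$
\mathrm{KL}(M_k\,\|\,M_k')=\frac{\tau_k^4\,E\{N(N+D+1)\}}{2D}\le\frac{3n^2\tau_k^4}{2D}. \tag{B.3}
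$$

We next compare the distributions of $O$ under $M_k'$ and $M_0$. The vector $(\xi,\mathbf X,\mathbf Y)$ has the same distribution under both laws. Given this vector, the $V_j^\top u_j$ are independent and normal with covariance $I_t/D$ under both laws. Because $\eta y_j=c_{kj}\Gamma_{kj}$, their conditional means differ by

$$
\frac{c_{kj}}D\,V_j^\top\mathbf E_{kj}^\top\mathbf Y,\qquad\text{where }\mathbf E_{kj}=\mathbf X_k-\Gamma_{kj}\mathbf X_j.
$$

Under $M_k'$, given $\xi$, the matrix $\mathbf E_{kj}$ has independent $N(0,1-\Gamma_{kj}^2)$ entries and is independent of $(\mathbf X_j,\mathbf Y)$. It is therefore independent of $(V_j,\mathbf Y)$. This is the one place where we use that the models are fitted separately. It follows that $E(\|V_j^\top\mathbf E_{kj}^\top\mathbf Y\|^2\mid\xi)=(1-\Gamma_{kj}^2)\,tN$, and the divergence between the two distributions of $O$ is

$$
\sum_{j=1}^K\frac D2\cdot\frac{c_{kj}^2}{D^2}\,E\|V_j^\top\mathbf E_{kj}^\top\mathbf Y\|^2\le\frac{n\tau_k^2\,t}{2D}. \tag{B.4}
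$$

The lemma follows from (B.3), (B.4), Pinsker's inequality and the triangle inequality. ∎

**Conclusion for $D\ge D_0$.** We have $n\tau_k^2\le4K^3c_1^2\min(D^{1/2},D/t)$. The bound in Lemma 2 is therefore at most $4K^3c_1^2+K^{3/2}c_1\le\gamma/2$.

Let $\mathcal A_k$ be the event that $|\widetilde I|\le\omega/3$ and $\widetilde I$ meets $T_k$. The events $\mathcal A_1,\dots,\mathcal A_{K'}$ are disjoint, so $M_0(\mathcal A_k)\le1/K'$ for some $k$. For this $k$, Lemma 2 gives $M_k(\mathcal A_k)\le1/K'+\gamma/2$.

Let $\pi_*=\inf_{P\in\mathcal P}P(\mu_0\in I,\ |I|\le\omega/3)$. By (B.1) and the construction of $\widetilde I$, we have $\pi_*\Pr(u\in\mathcal U)\le M_k(\mathcal A_k)$. Together with (B.2), this gives

$$
\pi_*\le M_k(\mathcal A_k)+\Pr(u\notin\mathcal U)\le1/K'+\gamma.
$$

This proves (a) and (b) for any $c\le c_1/\{36(2K)^{1/2}\}$.

**The case $D<D_0$.** Let $X\sim N(0,\Sigma)$, $R\sim\mathrm{Bernoulli}(1/2)$ and $\epsilon\sim N(0,1)$ be independent. For $k=1,\dots,K$, let $Y=k\eta'+\epsilon$, where $\eta'=\gamma/(Kn^{1/2})$. These distributions belong to $\mathcal P$. By Pinsker's inequality, each of the sample distributions is within $\gamma/2$ in total variation of the one with $Y=\epsilon$. An interval of length at most $\eta'/2$ contains at most one of the $K$ means. Hence $\Pr(\mu_0\in I,\ |I|\le\eta'/2)\le1/K+\gamma/2$ for some $k$. Since $r\le D_0^{1/4}n^{-1/2}$, both parts follow for any $c\le\gamma/(2KD_0^{1/4})$.

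**Point estimators.** Apply the result with $\gamma=1/4$ to $I=[\widehat\mu-cr/2,\ \widehat\mu+cr/2]$. This gives $\sup_{P}P(|\widehat\mu-\mu_0|>cr/2)\ge1/4$, so we may take $c'=c^2/16$. ∎

### C: Proof of Theorem 2

Below, $C$ denotes constants that depend only on $K$ and $B$. Let $P\in\mathcal P_{k_0}$ have coefficient vector $\theta$, and let $\mathcal D=(W_i,X_i,R_i)_{i\le n}$. By (C1) and (C3), given $\mathcal D$, the errors are independent, with mean zero, variance $\sigma^2$ and fourth moment at most $B$.

**The event $\mathcal E$.** We use the following result (Vershynin (2012, Theorem 5.39 and Remark 5.40)). For $n$ independent copies of a sub-Gaussian vector in $\mathbb R^q$ and any $x\ge0$, with probability at least $1-2\exp(-c_2x^2)$, the sample second-moment matrix is within $\max(\zeta,\zeta^2)$ of its expectation in operator norm, where $\zeta=C_2(q/n)^{1/2}+xn^{-1/2}$. The constants $c_2$ and $C_2$ depend only on the sub-Gaussian norm.

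Apply this to $R_iU_i$, whose second-moment matrix has eigenvalues in $[1/(4B),B]$. Take $x=n^{1/2}/(16B)$, and choose $c_0\le1$ such that $C_2c_0^{1/2}\le1/(16B)$. Then $\Pr(\mathcal E^c)\le2e^{-n/C}$. Since $\mu_0^2\le B$, the event $\mathcal E^c$ contributes at most $C/n$ to each risk.

On $\mathcal E$, the eigenvalues of every principal submatrix of $\sum_{i\in s_r}U_iU_i^\top$ lie in $[n/(8B),2Bn]$. The same holds for every $S_j$, because $S_j^{-1}$ is a principal submatrix of the inverse of such a submatrix.

**A decomposition.** With $d=n^{-1}\sum_i(1-R_iw_i)U_i$,

$$
\widehat\mu(\vartheta)-\mu_0=\{\widehat\mu(\theta)-\mu_0\}+d^\top(\vartheta-\theta). \tag{C.1}
$$

The first term equals $n^{-1}\sum_i(U_i^\top\theta-\mu_0+R_iw_i\epsilon_i)$, and has second moment at most $(B+16\sigma^2)/n$. The sample mean $\bar U$ satisfies $E\|\bar U\|^2\le B+qB/n\le2B$. On $\mathcal E$, we have $\|n^{-1}\sum_iR_iw_iU_i\|^2\le32B$. Hence

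$$
E(\|d\|^21_{\mathcal E})\le C. \tag{C.2}
$$

It remains to bound the second term of (C.1). From now on we work on $\mathcal E$, and $E_{\mathcal D}$ denotes expectation given $\mathcal D$.

**The correct model and the joint fit.** Let $\theta^k=E_{\mathcal D}\widehat\theta^k$, and note that $\theta^{k_0}=E_{\mathcal D}\widehat\theta=\theta$. The least squares covariance formula gives

$$
E_{\mathcal D}\{d^\top(\widehat\theta^k-\theta^k)\}^2\le\frac{C\|d\|^2}n,\qquad
E_{\mathcal D}\{d^\top(\widehat\theta-\theta)\}^2\le\frac{C\|d\|^2}n. \tag{C.3}
$$

With (C.1) and (C.2), this proves (4.3).

**The selected model.** Let $\mathbf U$ be the respondents' design matrix, let $\boldsymbol\epsilon$ be their error vector, and let $\mathbf m=\mathbf U\theta$. Let $\Pi_k$ and $\Pi$ be the least squares projections for model $k$ and for the joint model. Define

$$
\Delta_k=\|(I-\Pi_k)\mathbf m\|,\qquad G_k=\boldsymbol\epsilon^\top(I-\Pi_k)\mathbf m/\Delta_k,\qquad Q_k=\boldsymbol\epsilon^\top\Pi_k\boldsymbol\epsilon-\sigma^2(D+1),
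$$

with $G_k=0$ if $\Delta_k=0$. Then $E_{\mathcal D}G_k^2\le\sigma^2$, and

$$
E_{\mathcal D}Q_k^2\le B\sum_i(\Pi_k)_{ii}^2+2\sigma^4\sum_{i\ne l}(\Pi_k)_{il}^2\le2B(D+1).
$$

Since $\Delta_{k_0}=0$, the residual sums of squares satisfy

$$
\mathrm{RSS}_k-\mathrm{RSS}_{k_0}=\Delta_k^2+2\Delta_kG_k-Q_k+Q_{k_0}.
$$

This difference is nonpositive at $k=\widehat k$. Using $2\Delta|G|\le\Delta^2/2+2G^2$, we obtain

$$
\Delta_{\widehat k}^2\le4\max_kG_k^2+4\max_k|Q_k|,\qquad\text{so}\qquad E_{\mathcal D}\Delta_{\widehat k}^2\le CD^{1/2}.
$$

Moreover, $\mathbf U\theta^k=\Pi_k\mathbf m$, which gives $\|\theta^k-\theta\|^2\le8B\Delta_k^2/n$. By (C.3),

$$
E_{\mathcal D}\{d^\top(\widehat\theta^{\widehat k}-\theta)\}^2\le2\sum_{k=1}^KE_{\mathcal D}\{d^\top(\widehat\theta^k-\theta^k)\}^2+\frac{16B\|d\|^2}nE_{\mathcal D}\Delta_{\widehat k}^2\le\frac{C\|d\|^2D^{1/2}}n.
$$

With (C.1) and (C.2), this proves the first bound in (4.2).

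**The correction by draws.** We have $\widehat\mu_{DRAW}-\widehat\mu_{JOINT}=d^\top(\widetilde\delta-\delta)$. Let $d_j$ be the $j$th block of $d$. Given all the data, the variables $(d_j^\top e_{jl})(e_{jl}^\top S_j\delta_j)$ are independent. Each has mean $d_j^\top\delta_j$ and variance

$$
(d_j^\top S_j^{-1}d_j)(\delta_j^\top S_j\delta_j)+(d_j^\top\delta_j)^2\le C\|d_j\|^2\|\delta_j\|^2.
$$

Hence the conditional second moment of $d^\top(\widetilde\delta-\delta)$ is at most $C\|d\|^2\|\delta\|^2/L$. Writing $\mathrm{RSS}$ for the residual sum of squares of the joint fit, we have

$$
\frac n{8B}\|\delta\|^2\le\|\mathbf U\delta\|^2=\mathrm{RSS}_{\widehat k}-\mathrm{RSS}\le\mathrm{RSS}_{k_0}-\mathrm{RSS}=\boldsymbol\epsilon^\top(\Pi-\Pi_{k_0})\boldsymbol\epsilon.
$$

The right side has mean $\sigma^2(K-1)D$ given $\mathcal D$. By (C.2), it follows that $E(\widehat\mu_{DRAW}-\widehat\mu_{JOINT})^2\le CD/(nL)$. With (4.3), this proves the second bound in (4.2). ∎

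## References

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *Journal of Computer and System Sciences* **58**, 137–147.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* **8**, 577–606.

Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *The Annals of Statistics* **46**, 30–59.

Cai, T. T. and Low, M. G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics* **32**, 552–576.

Chan, K. C. G. and Yam, S. C. P. (2014). Oracle, multiple robust and multipurpose calibration in a missing response problem. *Statistical Science* **29**, 380–396.

Chen, S. and Haziza, D. (2017). Multiply robust imputation procedures for the treatment of item nonresponse in surveys. *Biometrika* **104**, 439–453.

Chen, S. and Haziza, D. (2019). Multiply robust nonparametric multiple imputation for the treatment of missing data. *Statistica Sinica* **29**, 2035–2053.

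Duan, X. and Yin, G. (2017). Ensemble approaches to estimating the population mean with missing response. *Scandinavian Journal of Statistics* **44**, 899–917.

Han, P. and Wang, L. (2013). Estimation with missing data: Beyond double robustness. *Biometrika* **100**, 417–430.

Ingster, Y. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Leeb, H. and Pötscher, B. M. (2005). Model selection and inference: Facts and fiction. *Econometric Theory* **21**, 21–59.

Long, Q., Hsu, C.-H. and Li, Y. (2012). Doubly robust nonparametric multiple imputation for ignorable missing data. *Statistica Sinica* **22**, 149–172.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *Journal of the American Statistical Association* **89**, 846–866.

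Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *The Annals of Statistics* **51**, 909–934.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications* (Edited by Y. C. Eldar and G. Kutyniok), 210–268. Cambridge University Press.

Yang, S. and Zhang, Y. (2023). Multiply robust matching estimators of average and quantile treatment effects. *Scandinavian Journal of Statistics* **50**, 235–265.
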